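# Convergence of the geodesic expansion of Lanczos coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large-$N$ matrix model with an even potential, $b_{n+1}^2-b_n^2$ is formally a sum over two-legged planar maps whose legs are at geodesic distance $n$. We ask when this sum converges if the maps are grouped by their number of faces. For even entire potentials with $V''(0)>0$, we prove that the radius of convergence is at least $\sin(\pi/8)$ times that of the planar moments. The constant cannot be raised above $2/\sqrt5$, and we construct confining one-cut polynomial models in which every moment series converges while some geodesic series diverges. The two radii agree when the derivative of the string function is a genus-zero product with positive zeros. We show that in the double-scaled SYK model this derivative is the heat kernel of the two-sphere, and that it has this form. The grouped sum therefore converges to $q^n$ for every $0<q<1$, although it converges absolutely, map by map, only for small $q$. As $q=e^{-2\tau}\to1$, approximating the geodesic generating operator in relative trace norm requires maps with $\exp[(\pi^2/4+o(1))/\tau]$ faces, and this many suffice.

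## 1 Introduction

The Lanczos coefficients $b_n$ of a quantum state determine its motion along the Krylov chain, and with it the spread complexity $C(t)$ [1, 2]. Qu [3] recently gave them a geometric meaning for the infinite-temperature thermofield double state of an even matrix model. The Lanczos equations derived there are the recursions of Bouttier, Di Francesco and Guitter for distances in planar maps [4, 5]. Hence $G_n=b_{n+1}^2-b_n^2$ is the generating function of two-legged maps at distance $n$, and $\ddot C=2\langle\hat G\rangle$ with $\hat G=\sum_nG_n|n\rangle\langle n|$. For the matrix potential of the double-scaled SYK (DSSYK) model [6], this gives $G_n=q^n$.

On the map side these are statements about formal power series. They become numerical identities when the sum over maps converges absolutely, which requires small couplings. Garoufalidis and Popescu [7] quantified this regime for the planar free energy. The closest earlier work is that of Budd [8], who proved a much finer correspondence between DSSYK chord diagrams and planar maps, as an identity of formal series in $q$. He showed that the sum converges absolutely for $q<0.042$ and fails to do so for $q>0.21$. He also pointed out the difficulty that this creates for the gravitational limit $q\to1$.

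Here we study how far the geodesic interpretation extends once cancellations are taken into account. We add up the finitely many maps with $F$ faces and then sum over $F$, which is the expansion in the 't Hooft coupling. Convergence of the moments does not settle the question. The $b_n^2$ are ratios of Hankel determinants, and a complex zero of any of these infinitely many determinants can produce a pole. We prove that such poles stay a universal fraction of the planar radius away from the origin. We then construct confining models in which they do destroy convergence. Finally, we prove a theorem of Lee–Yang type that excludes them from a whole cut plane, under a condition on the zeros of one entire function.

The main application is to DSSYK. There the entire function is the heat kernel of the sphere, and we show that it satisfies the condition. This gives convergence for all $0<q<1$. It also gives a sharp exponential lower bound on the size of the maps needed to reproduce $\hat G$ in trace norm. Basu and Midha [9] have proved a Lee–Yang property for a different function in this model, the Laplace transform of the density of states.

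Section 2 sets up the expansion, and section 3 expresses it through orthogonal polynomials with a complex weight. The universal bound is proved in section 4 and the divergent models are constructed in section 5. Section 6 contains the Lee–Yang theorem, which section 7 applies to DSSYK. We conclude in section 8. Appendix A locates the zeros of the heat kernel.

## 2 Lanczos equations and the expansion in faces

Throughout, the potential is a real entire function
$$
V(\lambda)=\frac{\kappa\lambda^2}{2}-\sum_{k\ge2}\frac{g_k\lambda^{2k}}{2k},\qquad \kappa>0, \tag{2.1}
$$
with at least one $g_k\neq0$. The signs of the $g_k$ are arbitrary. A two-legged planar map has weight $g_k$ for each vertex of valence $2k$ and $1/\kappa$ for each edge, legs included. The whole quadratic term is kept in the propagator, so there are no bivalent vertices.

A map with valences $2k_i$ has $F=1+\sum_i(k_i-1)$ faces, so only finitely many maps have a given $F$. Let $G_{n,F}$ be the total weight of those whose legs are at distance $n$. The distance is the least number of edges crossed by a curve joining the legs. A shortest curve visits no face twice, so $G_{n,F}=0$ for $n\ge F$. We set
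$$
G_n(u)=\sum_{F\ge1}G_{n,F}\,u^F,\qquad R_n(u)=\sum_{m<n}G_m(u),\qquad R(u)=\sum_{m\ge0}G_m(u). \tag{2.2}
$$

We use three identities of formal series from Refs. [4, 5]. They are stated there for $\kappa=u=1$, and the general case follows by rescaling. First, the $R_n$ obey the Lanczos equations
$$
\sqrt{R_n}\,\langle n-1|V'(\hat\lambda)|n\rangle=u, \tag{2.3}
$$
where $\hat\lambda$ is the Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt{R_m}$. For polynomial $V$, the left side is a polynomial in the $R_m$ that is divisible by $R_n$.

Second, $\varphi(R(u))=u$, where the *string function* is
$$
\varphi(r)=\kappa r-\sum_{k\ge2}\binom{2k-1}{k}g_kr^k=r\,\partial_r\!\int V\,d\omega_r . \tag{2.4}
$$
Here $\omega_r$ is the arcsine law on $[-2\sqrt r,2\sqrt r]$.

Third, the $R_n$ are the recursion coefficients of the moment sequence
$$
m_{2k}(u)=\frac1u\binom{2k}{k}\int_0^uR(v)^k\,dv,\qquad m_{2k+1}=0. \tag{2.5}
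$$
This combines Eqs. (1.13) and (2.6) of Ref. [5], since differentiating $u\,m_{2k}$ marks a face.

To connect these series with the matrix model, suppose that $\varphi(R_\infty)=1$ and $\varphi'>0$ on $[0,R_\infty]$. Continued along $[0,1]$ to $u=1$, Eq. (2.5) gives the moments of the probability measure
$$
\mu=\int_0^{R_\infty}\varphi'(r)\,\omega_r\,dr, \tag{2.6}
$$
a standard representation of the one-cut saddle [10]. Indeed, one checks on monomials that
$$
\frac12V'(\lambda)=\int_0^{\lambda^2/4}\frac{\varphi'(r)\,dr}{\sqrt{\lambda^2-4r}},\qquad\lambda>0. \tag{2.7}
$$
The principal value of $\int d\omega_r(E)/(\lambda-E)$ is zero for $0<\lambda<2\sqrt r$ and equals $(\lambda^2-4r)^{-1/2}$ for larger $\lambda$. Thus $\mu$ solves the Coulomb-gas equation on its support, and its Lanczos coefficients are the continued values $b_n^2=R_n(1)$. If $V$ is a polynomial and $\varphi'>0$ on all of $[0,\infty)$, then $V$ is confining and the effective potential increases outside the support. In that case $\mu$ is the leading density of states.

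We define two radii:

- The *planar radius* $u_{\rm pl}$ is the radius of convergence of $R(u)$. By Eq. (2.5), all moment series converge for $|u|<u_{\rm pl}$.
- The *geodesic radius* $u_{\rm geo}$ is the infimum over $n$ of the radii of convergence of the $G_n(u)$, or equivalently of the $R_n(u)$.

Since $G_0=m_2$ has radius exactly $u_{\rm pl}$, we always have $u_{\rm geo}\le u_{\rm pl}$.

Bounds that are uniform in $n$ control the whole operator $\hat G$. Suppose that $1<\varrho<u_{\rm geo}$ and that $|R_n(u)|\le C_\varrho$ for all $n$ on the circle $|u|=\varrho$. Cauchy's estimate and the vanishing of $G_{n,f}$ for $n\ge f$ give
$$
\sum_{f>F}\sum_{n\ge0}|G_{n,f}|\le2C_\varrho\sum_{f>F}f\varrho^{-f}. \tag{2.8}
$$

## 3 Orthogonal polynomials with a complex weight

For complex $z$, consider the complex measure on $[-2,2]$ given by
$$
\nu_z=\int_0^1\varphi'(sz)\,\omega_s\,ds=W_z(y)\,d\sigma(y), \tag{3.1}
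$$
where $d\sigma=\sqrt{4-y^2}\,dy/2\pi$ is the semicircle law. Inserting the arcsine density and changing variables gives
$$
W_z(y)=\int_0^1\varphi'\big(z[\xi+(1-\xi)s^2]\big)\,ds,\qquad\xi=\frac{y^2}4. \tag{3.2}
$$
Thus $W_z(y)$ is an average of values of $\varphi'$ on the segment $[0,z]$.

Let $U_i$ be the monic Chebyshev polynomials that are orthonormal for $\sigma$. The Hankel determinants of $\nu_z$ are the entire functions
$$
D_n(z)=\det_{0\le i,j<n}\int U_iU_jW_z\,d\sigma, \tag{3.3}
$$
with $D_0=1$, $D_1=\varphi(z)/z$ and $D_n(0)=\kappa^n$. Put $z=R(u)$ and substitute $v=\varphi(sz)$ in Eq. (2.5). This gives $m_{2k}=(z^{k+1}/u)\int y^{2k}d\nu_z$, and therefore
$$
R_n(u)=z\,\frac{D_{n+1}(z)D_{n-1}(z)}{D_n(z)^2},\qquad z=R(u). \tag{3.4}
$$

The following estimate is the usual one for sectorial forms. See Ref. [11] for related methods for complex weights.

**Lemma 1.** *Suppose that, for some real $\vartheta$, we have $\operatorname{Re}(e^{i\vartheta}\varphi')\ge A>0$ and $|\varphi'|\le B$ on the segment $[0,z]$. Then no $D_n(z)$ vanishes, and $|D_{n+1}D_{n-1}/D_n^2|\le(B/A)^2$ for all $n\ge1$.*

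*Proof.* The weight $W_z$ inherits both bounds. The bilinear form $(f,g)=\int fgW_z\,d\sigma$ therefore satisfies
$$
|(f,\bar f)|\ge A\|f\|^2,\qquad|(f,g)|\le B\|f\|\|g\|,
$$
with norms in $L^2(\sigma)$. The first inequality makes the form nondegenerate on polynomials of degree less than $n$, so $D_n\ne0$.

Let $P_n$ be the monic orthogonal polynomial of the form and let $h_n=D_{n+1}/D_n$. Then $h_n=(P_n,g)$ for every monic $g$ of degree $n$. Taking $g=\bar P_n$ and $g=U_n$ gives
$$
A\|P_n\|^2\le|h_n|\le B\|P_n\|.
$$
Since $\|P_n\|\ge1$, we obtain $A\le|h_n|\le B^2/A$. The ratio in the statement is $h_n/h_{n-1}$. ∎

## 4 A universal lower bound

The identity $\varphi(R(u))=u$ holds throughout the disc $|u|<u_{\rm pl}$, so $R$ is univalent there. In particular $u_{\rm pl}$ is finite, because an injective entire function is linear. Univalence alone keeps the zeros of all the determinants away from the origin.

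**Theorem 1.** *For every potential of the form (2.1),*
$$
\sin(\pi/8)\,u_{\rm pl}\le u_{\rm geo}\le u_{\rm pl}. \tag{4.1}
$$
*On each closed disc $|u|\le\varrho$ with $\varrho<\sin(\pi/8)\,u_{\rm pl}$, the $R_n(u)$ are bounded uniformly in $n$.*

*Proof.* We use two classical theorems on a univalent function $f$ in the unit disc with $f(0)=0$ and $f'(0)>0$ [12]. By Grunsky's theorem, the image of $|v|\le x$ is starlike about the origin for $x\le\tanh(\pi/4)$. By Goluzin's rotation theorem, $|\arg f'(v)|\le4\arcsin|v|$ for $|v|\le1/\sqrt2$.

Apply them to $f(v)=R(u_{\rm pl}v)$, and let $|u|\le\varrho$. Every point of the segment $[0,R(u)]$ equals $R(w)$ for some $|w|\le\varrho$. At that point $\varphi'=1/R'(w)$, whose argument has modulus at most $4\arcsin(\varrho/u_{\rm pl})<\pi/2$. By compactness, Lemma 1 applies with $\vartheta=0$ and with $A,B$ independent of $u$. Eq. (3.4) completes the proof. ∎

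## 5 Polynomial potentials with a divergent expansion

We now show that the constant in Eq. (4.1) cannot be replaced by one, even among the confining one-cut models considered in Ref. [3].

**Theorem 2.** *For every $c>2/\sqrt5$ there is a confining even polynomial potential, with leading density of states (2.6), such that*
$$
u_{\rm geo}<1<u_{\rm pl},\qquad u_{\rm geo}<c\,u_{\rm pl}. \tag{5.1}
$$
*All its moment series converge at $u=1$, but $\sum_FG_{n,F}$ diverges for some $n$.*

The obstruction is a zero of the complex weight. The argument is of the kind used to locate limits of partition function zeros [13].

**Lemma 2.** *Let $V$ be a polynomial. If $W_{R(u_0)}(y_0)=0$ for some $|u_0|<u_{\rm pl}$ and $y_0\in[-2,2]$, then $u_{\rm geo}\le|u_0|$.*

*Proof.* Suppose that $u_{\rm geo}>|u_0|$. All $R_n$ are holomorphic in the disc $|u|<u_{\rm geo}$, and by Eq. (2.3) they can vanish there only at $u=0$. Eq. (3.4) then shows, by induction on $n$, that $D_n(R(u))$ has no zeros in the disc.

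The functions $n^{-1}\log|D_n(R(u))|$ are therefore harmonic. They equal $\log\kappa$ at the origin. They are also bounded above by $\log\max_y|W_{R(u)}(y)|$, because the matrix in Eq. (3.3) is a compression of multiplication by $W_z$. By Harnack's theorem, a subsequence converges to a harmonic function $h$ with $h(0)=\log\kappa$.

We next identify $h$. Suppose that $W_z$ has no zero in $[-2,2]$. Write $W_z(y)=w\prod_{l=1}^m(x_l-y)$, where $x_l=\zeta_l+\zeta_l^{-1}$ and $|\zeta_l|>1$. Christoffel's formula, which also underlies the determinant formulas of Ref. [5], reads
$$
D_n=w^n\,\frac{\det_{1\le l,j\le m}U_{n+j-1}(x_l)}{\prod_{l<k}(x_k-x_l)},\qquad U_j(x_l)=\frac{\zeta_l^{j+1}-\zeta_l^{-j-1}}{\zeta_l-\zeta_l^{-1}} .
$$
It follows that
$$
\lim_{n\to\infty}\frac{D_n}{(w\prod_l\zeta_l)^n}=\prod_{l\le k}\big(1-\zeta_l^{-1}\zeta_k^{-1}\big)^{-1}\ne0 .
$$
This remains valid for coincident roots, because $\zeta^{-n}U_{n+j-1}(x)$ converges locally uniformly off $[-2,2]$, and so do its divided differences. Since $\pi^{-1}\int_0^\pi\log|x_l-2\cos\theta|\,d\theta=\log|\zeta_l|$, we find
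$$
h(u)=\frac1\pi\int_0^\pi\log|W_{R(u)}(2\cos\theta)|\,d\theta \tag{5.2}
$$
whenever $W_{R(u)}$ has no zero in $[-2,2]$.

For each $y$, the polynomial $z\mapsto W_z(y)$ is nonzero. The excluded values of $z$ thus form a semialgebraic set of dimension at most one. Hence Eq. (5.2) holds almost everywhere on almost every circle $|u|=\varrho$. Choose such a circle with $|u_0|<\varrho<u_{\rm geo}$.

By Jensen's formula, the mean of $\log|W_{R(u)}(y)|$ over this circle is at least $\log\kappa$. The inequality is strict if there is a zero inside the circle. By Hurwitz's theorem, there is one for every $y$ near $y_0$. The mean of $h$ therefore exceeds $h(0)$, a contradiction. ∎

*Proof of Theorem 2.* We may assume $c<1$. The idea is to let the segment in Eq. (3.2) leave the region in which $\varphi$ is constrained by the planar series. The function
$$
f(u)=\frac{2u(\sqrt2-u)}{1-u^2}=1+\sinh\Big(\log\frac{1+u}{1-u}-\log(1+\sqrt2)\Big)
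$$
maps the unit disc conformally onto the plane with the two slits $\{1+iy:|y|\ge1\}$ removed. Its inverse $g$ satisfies $g'>0$ on the real line. At $u_*=\sqrt2\,(3+i)/5$ we have
$$
|u_*|=\frac2{\sqrt5},\qquad z_*=f(u_*)=\frac43(1+i).
$$
The segment $[0,z_*]$ therefore passes through the omitted point $1+i$.

Fix $\varrho_1<\varrho_2<1$ with $|u_*|<c\varrho_1$, and let $X_0$ be the image of $|u|\le\varrho_2$ under $f$. The boundary of $X_0$ is an analytic Jordan curve, so it meets $[0,z_*]$ finitely often. We can therefore choose $\xi\in(0,1)$ so that $[\xi z_*,z_*]$ consists of a nondegenerate segment $I$, which meets $X_0$ only at its last point, followed by a segment in $X_0$. Define
$$
\ell(P)=\int_0^1P\big(z_*[\xi+(1-\xi)s^2]\big)\,ds ,
$$
so that $\ell(\varphi')=W_{z_*}(2\sqrt\xi)$.

Take $L>\max_{X_0}|z|$ and put $X=X_0\cup I\cup\bar I\cup[0,2L]$, where $\bar I$ is the complex conjugate of $I$. This is a closed Jordan domain with three disjoint arcs attached, each at one point. Its complement is connected. Choose a continuous function $p$ on $X$ such that
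$$
p(\bar z)=\overline{p(z)},\qquad p=g'\ \text{on }X_0\cup[0,2L],\qquad\ell(p)=0.
$$
The last condition can be met because $p$ is free on $I\setminus X_0$. By Mergelyan's theorem, $p$ is a uniform limit on $X$ of polynomials $Q_j$. After symmetrization we may take them to be real.

Choose integers $m_j\to\infty$ so large that $(r/L)^{m_j}>|Q_j(r)|+1+r$ for $r\ge2L$, and set
$$
\varphi_j'(r)=Q_j(r)+(r/L)^{m_j}+\alpha_j+\beta_jr,\qquad\varphi_j(0)=0 .
$$
Since $\ell(1)=1$ and $\ell(r)=z_*(1+2\xi)/3$ is not real, there are unique real $\alpha_j,\beta_j$ for which $\ell(\varphi_j')=0$. Both tend to zero. For large $j$, the polynomial $\varphi_j'$ is therefore positive on $[0,\infty)$. By section 2, it defines a confining potential whose leading density is (2.6).

We also have $\varphi_j\to g$ uniformly on $X_0$. By Rouché's theorem, for large $j$ the equation $\varphi_j(z)=u$ has exactly one solution in $X_0$, counted with multiplicity, whenever $|u|<\varrho_1$. Hence $u_{\rm pl}\ge\varrho_1$, and $z_*=R(u_j)$ with $u_j=\varphi_j(z_*)\to u_*$. Lemma 2 now gives $u_{\rm geo}\le|u_j|<c\varrho_1$.

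Finally, dividing $V$ by a positive constant divides both radii by that constant. Any constant strictly between $|u_j|$ and $\varrho_1$ gives Eq. (5.1). ∎

## 6 String functions with real critical points

No such poles occur if the string function satisfies
$$
\varphi'(r)=\kappa\prod_k\Big(1-\frac r{r_k}\Big),\qquad0<r_1\le r_2\le\cdots,\qquad\sum_k\frac1{r_k}<\infty. \tag{6.1}
$$
The product may be finite or infinite.

**Theorem 3.** *Assume Eq. (6.1) and let $u_c=\varphi(r_1)$. Then $R$ and every $R_n$ with $n\ge1$ extend holomorphically to $\Omega=\mathbb C\setminus[u_c,\infty)$ and vanish there only at $u=0$. On compact subsets of $\Omega$, the $R_n$ are bounded uniformly in $n$. The coefficient of $u^F$ in $R$ is positive for every $F\ge1$, and*
$$
u_{\rm geo}=u_{\rm pl}=u_c. \tag{6.2}
$$

*Proof.* On the upper half-plane $\mathbb H$, define
$$
\Theta(z)=\sum_k\theta_k(z),\qquad\theta_k(z)=-\arg(1-z/r_k)\in(0,\pi),
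$$
so that $\varphi'=|\varphi'|e^{-i\Theta}$. The main step is to show that $\Theta(R(u))<\pi$.

Suppose first that the product has $d<\infty$ factors. The critical values of the polynomial $\varphi$ are real, so every inverse branch continues throughout each open half-plane. Moreover, $\varphi$ maps $(-\infty,r_1)$ increasingly onto $(-\infty,u_c)$. Hence $R$ extends to $\Omega$. It maps $\mathbb H$ into $\mathbb H$, since it does so near the origin and $R(u)$ can be real only for real $u$.

If $d=1$, then $\Theta<\pi$ everywhere. If $d\ge2$, then $\Theta(x+iy)$ increases from $0$ to $d\pi$ as $x$ increases, with positive derivative. The set $\Theta=\pi$ is thus a smooth curve $x(y)+iy$. On this curve $\theta_1\ge\pi/d$, while $\theta_1+\theta_2\ge\pi$ at $x=r_2$. Consequently
$$
r_1-y\cot(\pi/d)\le x(y)\le r_2,
$$
and $\operatorname{Im}\varphi\to0$ along the curve as $y\to0$. Since $\varphi'$ is real and negative on the curve,
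$$
\frac{d}{dy}\operatorname{Im}\varphi\big(x(y)+iy\big)=\varphi'\big(x(y)+iy\big)<0 .
$$
So $\operatorname{Im}\varphi<0$ on the whole curve, and $R(\mathbb H)$ cannot meet it. As $\Theta(R(u))\to0$ for $u\to0$, we conclude that $\Theta(R(u))<\pi$ throughout $\mathbb H$.

For an infinite product, truncate it after $d$ factors. Truncation can only increase $\varphi(r_1)$, so the resulting inverse functions are all defined and univalent on $\Omega$. They vanish at $0$ and have derivative $1/\kappa$ there, so they form a normal family by Koebe's distortion theorem. Any limit satisfies $\varphi(R(u))=u$. It extends $R$ to $\Omega$, maps $\mathbb H$ into $\mathbb H$, and obeys $\Theta(R(u))\le\pi$.

In either case $\Theta\circ R$ is harmonic on $\mathbb H$ and takes values in $[0,\pi]$. Its boundary value on $(-\infty,u_c)$ is zero, because $R$ is real and less than $r_1$ there. The maximum principle for bounded harmonic functions gives
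$$
\Theta(R(u))\le-\arg(1-u/u_c)<\pi,\qquad u\in\mathbb H. \tag{6.3}
$$
Now let $z=R(u)$. Each $\theta_k(sz)$ increases with $s$, so $0\le\Theta(sz)\le\Theta(z)$ for $0\le s\le1$. Therefore
$$
\operatorname{Re}\big[e^{i\Theta(z)/2}\varphi'(sz)\big]\ge\cos\big(\Theta(z)/2\big)\,|\varphi'(sz)|>0. \tag{6.4}
$$
The lower half-plane follows by conjugation, and for real $u<u_c$ we have $\varphi'>0$ on $[0,z]$. Thus Lemma 1 applies, uniformly on compact subsets of $\Omega$. Together with Eq. (3.4), this proves the statements about $R_n$.

Positivity of the coefficients follows by induction from $R'=\kappa^{-1}\prod_k(1-R/r_k)^{-1}$. The same equation shows that $R'\to\infty$ as $u\uparrow u_c$. This gives Eq. (6.2). ∎

## 7 Double-scaled SYK model

For $M$ Majorana fermions with $p$-body interactions, write $q=e^{-2\tau}$ with $\tau=p^2/M$. Put $c_j=q^{j(j+1)/2}$. The matrix potential of Refs. [6, 3] is
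$$
V_s(\lambda)=\sum_{n\ge1}\frac{(-1)^{n-1}}n\,(c_n+c_{n-1})\,T_{2n}\Big(\frac{\sqrt{1-q}}2\,\lambda\Big), \tag{7.1}
$$
where $T_{2n}$ is the Chebyshev polynomial of the first kind. The $q$-normal density has $b_n^2=(1-q^n)/(1-q)$, so $\hat G$ has eigenvalues $q^n$ and trace $1/(1-q)$. Keeping only maps with at most $F$ faces produces the relative trace-norm error
$$
\varepsilon(F)=(1-q)\sum_{n\ge0}\Big|\,q^n-\sum_{f\le F}G_{n,f}\Big| . \tag{7.2}
$$

**Theorem 4.** *Consider the potential (7.1).*

*(i) For every $0<q<1$, we have $\sum_{n,F}|G_{n,F}|<\infty$ and $\sum_FG_{n,F}=q^n$. The radii $u_{\rm geo}$ and $u_{\rm pl}$ have a common value $u_c$, which satisfies*
$$
\frac{(q;q)_\infty^3}{2\Gamma}\le u_c-1\le\frac{(q;q)_\infty^3}{\Gamma},\qquad\Gamma=6\sum_{k\ge1}\frac{kq^k}{1-q^k}. \tag{7.3}
$$
*Moreover, $\limsup_{F\to\infty}\varepsilon(F)^{1/F}=1/u_c$.*

*(ii) Let $\tau\to0$ and $F\to\infty$ with $\tau\log F\to\alpha\in(0,\infty)$. Then*
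$$
\liminf\varepsilon(F)\ge\cos^2\!\sqrt\alpha\quad\text{if }\alpha<\frac{\pi^2}4,\qquad\qquad\varepsilon(F)\to0\quad\text{if }\alpha>\frac{\pi^2}4. \tag{7.4}
$$

*Proof.* We absorb $\sqrt{1-q}$ into $\lambda$. This multiplies every $G_{n,F}$ by $1-q$ and leaves the radii unchanged.

We first compute the string function. Let $\mathcal P_j(r)$ be the Legendre polynomial of degree $j$ evaluated at $1-2r$. Averaging the generating function
$$
1+2\sum_{n\ge1}T_{2n}(\lambda/2)\,w^n=\frac{1-w^2}{(1+w)^2-w\lambda^2}
$$
over $\omega_r$ gives $(1-w)/\sqrt{(1+w)^2-4wr}$. Hence
$$
\int T_{2n}(\lambda/2)\,d\omega_r=\frac{(-1)^n}2\big(\mathcal P_n+\mathcal P_{n-1}\big). \tag{7.5}
$$
We insert this into Eq. (2.4) and use the Legendre identity $r\partial_r(\mathcal P_n+\mathcal P_{n-1})=n(\mathcal P_n-\mathcal P_{n-1})$. The result is
$$
\varphi(r)=r+\frac12\sum_{j\ge1}c_j\big(\mathcal P_{j-1}-\mathcal P_{j+1}\big).
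$$
Since $\partial_r(\mathcal P_{j-1}-\mathcal P_{j+1})=2(2j+1)\mathcal P_j$, we obtain
$$
\varphi'(r)=K_\tau(r):=\sum_{j\ge0}(2j+1)\,e^{-\tau j(j+1)}\,\mathcal P_j(r). \tag{7.6}
$$

For $r=\sin^2(\gamma/2)$, this is the heat kernel of the unit sphere at angular distance $\gamma$, relative to normalized area. The variable $r$ is the area fraction of a cap of radius $\gamma$. Thus $\varphi(r)$ is the probability that Brownian motion with generator $\Delta$, started at the centre of the cap, lies in the cap at time $\tau$.

In particular, $\varphi'>0$ on $[0,1]$ and $\varphi(1)=1$, so $R_\infty=1$. By Eq. (7.5) and Legendre orthogonality, the measure (2.6) satisfies $\int T_{2n}(\lambda/2)\,d\mu=(-1)^n(c_n+c_{n-1})/2$. Equivalently,
$$
\int\lambda^{2n}d\mu=\sum_{j=-n}^n(-1)^jq^{j(j-1)/2}\binom{2n}{n+j}.
$$
These are the $q$-normal moments in our units [14, 3]. The continued values are therefore $R_n(1)=1-q^n$.

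We now prove (i). Appendix A shows that $K_\tau$ has the form (6.1) with $r_1>1$. Theorem 3 applies, with $u_c=\varphi(r_1)>1$. Eq. (2.8) then gives the convergence statements and $\limsup\varepsilon(F)^{1/F}\le1/u_c$. In the other direction, the trace norm bounds the trace, so
$$
\varepsilon(F)\ge1-S_F=\sum_{f>F}[u^f]R,\qquad S_F=\sum_{f\le F}[u^f]R . \tag{7.7}
$$
The coefficients of $R$ are positive and its radius is $u_c$. This gives the reverse inequality.

To estimate $u_c$, we use Jacobi's identity
$$
K_\tau(1)=\sum_{j\ge0}(-1)^j(2j+1)c_j=(q;q)_\infty^3 .
$$
At $r=1$, the heat equation $\partial_\tau K_\tau=\partial_r[r(1-r)\partial_rK_\tau]$ becomes $\partial_\tau K_\tau(1)=-K_\tau'(1)$. Therefore
$$
\sum_k\frac1{r_k-1}=-\frac{K_\tau'(1)}{K_\tau(1)}=\partial_\tau\log(q;q)_\infty^3=\Gamma .
$$
For $0\le x\le r_1-1$, the product formula now yields
$$
1-\Gamma x\le\frac{K_\tau(1+x)}{K_\tau(1)}=\prod_k\Big(1-\frac x{r_k-1}\Big)\le e^{-\Gamma x}. \tag{7.8}
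$$
We have $u_c-1=\int_1^{r_1}K_\tau\,dr$ and $r_1-1\ge1/\Gamma$. Integrating the lower bound over $[0,1/\Gamma]$ and the upper bound over $[0,\infty)$ proves Eq. (7.3).

For the lower bound in (ii), put $\delta=\tau/F$. Positivity of the coefficients gives
$$
S_F\le(1-\delta)^{-F}R(1-\delta),
$$
and the prefactor tends to one. Varadhan's formula [15] states that $4\tau\log K_\tau(\sin^2(\gamma/2))\to-\gamma^2$, uniformly for $\gamma\in[0,\pi]$. For fixed $\gamma\in(2\sqrt\alpha,\pi)$, it implies that eventually
$$
1-\varphi\big(\sin^2(\gamma/2)\big)\le e^{-(\gamma^2/4+o(1))/\tau}<\delta .
$$
Thus $R(1-\delta)<\sin^2(\gamma/2)$. Letting $\gamma\downarrow2\sqrt\alpha$ gives $\limsup S_F\le\sin^2\sqrt\alpha$, and Eq. (7.7) gives the claim.

For the upper bound in (ii), set $r_*=1+1/(2\Gamma)$ and $\varrho=\varphi(r_*)<u_c$. By Eq. (7.8),
$$
\frac{3K_\tau(1)}{8\Gamma}\le\varrho-1\le\frac{K_\tau(1)}{\Gamma}.
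$$
As $\tau\to0$, we have $\tau\log(q;q)_\infty\to-\pi^2/12$, $\Gamma\sim\pi^2/(4\tau^2)$ and $\kappa=K_\tau(0)=O(1/\tau)$. In particular, $\tau\log(\varrho-1)\to-\pi^2/4$.

On the circle $|u|=\varrho$, positivity of the coefficients gives $|R(u)|\le r_*$. The product formula then shows that, on the segment $[0,R(u)]$,
$$
\tfrac12K_\tau(1)\le K_\tau(r_*)\le|\varphi'|\le\kappa\,e^{r_*\Gamma}.
$$
Since $\operatorname{Re}u<u_c$, Eq. (6.3) shows that the cosine in Eq. (6.4) is at least $1/\sqrt2$. Lemma 1 therefore allows $C_\varrho=e^{O(\tau^{-2})}$ in Eq. (2.8), and
$$
\varepsilon(F)\le2C_\varrho\,\varrho^{-F/2}\sum_{f\ge1}f\varrho^{-f/2}\le e^{O(\tau^{-2})}\,\varrho^{-F/2}.
$$
For $\alpha>\pi^2/4$, the quantity $F\log\varrho$ grows exponentially in $1/\tau$. Hence $\varepsilon(F)\to0$. ∎

Combined with the acceleration identity of Ref. [3], part (i) gives, in the original units,
$$
\ddot C(t)=2\sum_{F\ge1}\ \sum_{n<F}G_{n,F}\,|\psi_n(t)|^2, \tag{7.9}
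$$
where $\psi_n(t)$ are the DSSYK Krylov amplitudes. For each $0<q<1$, the sum over $F$ converges geometrically and uniformly in time. It is already slow at $q=1/2$, where Eq. (7.3) gives $1.0007<u_c<1.0015$.

The cancellations at fixed $F$ are essential, even though bivalent vertices have been absorbed into the propagator. To see this, work in the rescaled units and suppose that the sum $\bar R$ of the absolute weights of all maps is finite. Then $\bar R$ is the least positive solution of
$$
\kappa\bar R=1+\sum_{k\ge2}\binom{2k-1}k|g_k|\bar R^k .
$$
The right side has slope at most $\kappa$ at that solution, which forces $\kappa\bar R\le2$. But $\bar R\ge R_\infty=1$ and $\kappa>1+3q$. So the sum over individual maps is not absolutely convergent for $q\ge1/3$.

## 8 Conclusions and outlook

For even entire potentials with $V''(0)>0$, the geodesic expansion of the Lanczos coefficients converges in a universal fraction of the planar disc. It need not converge in the whole disc, even for a confining one-cut polynomial model. It does so under the product condition (6.1), which DSSYK satisfies. The identity $G_n=q^n$ is therefore a convergent sum over maps, grouped by their number of faces, for every $0<q<1$. Near $q=1$, recovering the full operator $\hat G$ in relative trace norm takes maps with $\exp[(\pi^2/4+o(1))M/p^2]$ faces.

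Several questions remain open. The best universal constant lies between $\sin(\pi/8)\approx0.38$ and $2/\sqrt5\approx0.89$, and we have not determined it. The lower bound in Eq. (7.4) concerns the whole operator, and a single $G_n$ may be approximated with far fewer faces. Finally, Budd's identity [8] records all distances between boundary points at once. Whether it also converges under this grouping for all $q<1$ does not follow from our determinant method.

## A Zeros of the heat kernel

We show that, for every $\tau>0$, the function $K_\tau$ of Eq. (7.6) has the form (6.1) with $r_1>1$. The method of following zeros under a heat flow is classical; see, for example, Ref. [16].

Let $\mathcal L=\partial_r\,r(1-r)\,\partial_r$, so that $\mathcal L\mathcal P_j=-j(j+1)\mathcal P_j$. Take a real polynomial $f$ of degree $d$ with $d$ simple zeros in $(1,\infty)$, and put $f_\tau=e^{\tau\mathcal L}f$. Its leading coefficient is that of $f$ multiplied by $e^{-\tau d(d+1)}$. Its zeros $x_i$ therefore remain bounded on finite time intervals.

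As long as the zeros are simple and greater than one, they satisfy
$$
\dot x_i=x_i(x_i-1)Z_i+2x_i-1,\qquad Z_i=\sum_{j\ne i}\frac2{x_i-x_j}.
$$
Using $\sum_iZ_i=0$ and $\sum_ix_iZ_i=d(d-1)$, we find
$$
\partial_\tau\log\prod_{i<j}(x_i-x_j)^2=\sum_ix_i(x_i-1)Z_i^2+2d(d-1)\ge0 .
$$
The heat equation at $r=1$ also gives
$$
\partial_\tau\log|f_\tau(1)|=\sum_i\frac1{x_i-1}>0 .
$$
The zeros can thus neither collide nor reach $1$. They remain simple and in $(1,\infty)$ for all $\tau>0$.

Now perturb the zeros of $(d+1)(1-r)^d$ to obtain such a polynomial $f^{(d)}$. Normalize it to be a probability density on $[0,1]$, and make the perturbation so small that it changes the density by at most $1/d$. The coefficients $a_j^{(d)}=\int_0^1f^{(d)}\mathcal P_j\,dr$ have modulus at most one and tend to one as $d\to\infty$. Laplace's integral gives $|\mathcal P_j(r)|\le(3+4|r|)^j$. By dominated convergence,
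$$
e^{\tau\mathcal L}f^{(d)}=\sum_j(2j+1)\,a_j^{(d)}e^{-\tau j(j+1)}\,\mathcal P_j\longrightarrow K_\tau
$$
locally uniformly in $\mathbb C$.

By Hurwitz's theorem, all zeros of $K_\tau$ lie in $[1,\infty)$. The endpoint is excluded because $K_\tau(1)=(q;q)_\infty^3>0$. The bound on $\mathcal P_j$ also gives $\log\max_{|r|\le x}|K_\tau(r)|=O(\log^2x)$. Thus $K_\tau$ is a nonconstant entire function of order zero, and Hadamard's factorization theorem gives Eq. (6.1). ∎
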